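\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\re}{Re}

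\begin{document}

\title{\bf Turnpike Properties in the Mean for Stochastic Linear-Quadratic Problems beyond Stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study stochastic linear-quadratic problems on a long horizon, with constant coefficients, one Brownian motion and positive definite weights. Sun, Wang and Yong proved that for an $L^2$-stabilizable system the expected optimal pair stays exponentially close to the solution of a static problem. We formulate this static problem for an arbitrary system, where it requires the diffusion to lie in the subspace $V$ of stabilizable states. We prove that it is feasible and that the exponential turnpike estimate holds at its solution, for all nonhomogeneous terms and initial states, if and only if four conditions are met. The control must act on the whole diffusion modulo $V$, a dual system on $V^\perp$ must be $L^2$-stable, the eigenvectors of that system must pass a Hautus-type test, and the Riccati feedback gain must be bounded. Stabilizability implies these conditions but is not necessary: if the control dimension does not exceed the state dimension, they hold on a nonempty open set of non-stabilizable systems. Only the last condition can depend on the weights. For single-input systems the criterion is algebraic.

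\medskip
\noindent{\bf Keywords.} Turnpike property, stochastic optimal control, linear-quadratic, stabilizable subspace, static optimization, inverse Riccati equation.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 49N10, 93D23, 93E15, 93E20.

\section{Introduction}

Let $W$ be a one-dimensional standard Brownian motion on a complete probability space, and let $\mathbb F$ be its augmented natural filtration. Consider the state equation
\begin{equation}\label{state}
dX(t)=[AX(t)+Bu(t)+b]dt+[CX(t)+Du(t)+\sigma]dW(t),\qquad X(0)=x,
\end{equation}
and the cost functional
\begin{equation}\label{cost}
J_T(x;u)=\frac12\E\int_0^T\big[\lan QX,X\ran+\lan Ru,u\ran+2\lan q,X\ran+2\lan r,u\ran\big]dt .
\end{equation}
Here $A,C\in\R^{n\times n}$, $B,D\in\R^{n\times m}$, $b,\sigma,q\in\R^n$ and $r\in\R^m$ are constant. {\it Throughout the paper, $Q$ and $R$ are symmetric and positive definite.} A cross term $2\lan SX,u\ran$ with $Q-S^\top R^{-1}S>0$ can be removed by the substitution $u=v-R^{-1}SX$.

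\medskip
\noindent{\bf Problem (SLQ)$_T$.} Given $x\in\R^n$, minimize $J_T(x;u)$ over all $\mathbb F$-progressively measurable $u$ with $\E\int_0^T|u|^2dt<\infty$.

\medskip
This problem has a unique optimal pair $(\bar X_T,\bar u_T)$. Our subject is the {\it exponential turnpike estimate}
\begin{equation}\label{TP}
|\E\bar X_T(t)-x^*|+|\E\bar u_T(t)-u^*|\le K\big[e^{-\mu t}+e^{-\mu(T-t)}\big],\qquad 0\le t\le T,
\end{equation}
in which $K,\mu>0$ do not depend on $T$ and $(x^*,u^*)$ solves a static optimization problem.

Turnpike theory began in mathematical economics \cite{DSS}. For deterministic control systems see \cite{PZ,TZ} and the survey \cite{TZs}. Sun, Wang and Yong \cite[Theorem 5.1]{SWY} proved \eqref{TP}, and the same estimate for the expected adjoint process, when the homogeneous system $[A,C;B,D]$ is $L^2$-stabilizable. Their static problem has the single constraint $Ax+Bu+b=0$, and the diffusion enters its objective as a quadratic penalty. They also showed that imposing $Cx+Du+\sigma=0$ as a second constraint can give the wrong point.

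Sun and Yong \cite{SY24} then obtained a mean-square estimate around a stochastic reference process, in a mean-field setting. Further work treats periodic coefficients \cite{SYZ}, the ergodic problem \cite{JJSY}, common noise \cite{BJ} and discrete time \cite{SOFBG}. Most recently, Hu, Li, Wang and Xiong \cite{HLWX} admitted indefinite weights under a joint coercivity condition. All these turnpike theorems assume stabilizability. For deterministic problems that assumption is necessary if the estimate is to hold from every initial state \cite{GL}, and without it one has to restrict the initial states \cite{SYu}.

For stochastic systems, stabilizability turns out not to be necessary for \eqref{TP}. No feedback stabilizes the homogeneous part of
\[
dX=(3X+2u+b)dt+(u+\sigma)dW .
\]
Nevertheless \eqref{TP} holds for every initial state and every cost \eqref{cost}, and $(x^*,u^*)$ is the point at which the drift and the diffusion both vanish. The doubly constrained problem rejected in \cite{SWY} is thus the correct one for this system.

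In general, let $V$ be the subspace of initial states at which the value of the homogeneous problem stays bounded as $T\to\infty$, and let $\frac12\lan Px,x\ran$ be its limit on $V$. The static problem is
\begin{equation}\label{static}
\left\{\begin{aligned}
&\text{Minimize}\quad \lan Qx,x\ran+\lan Ru,u\ran+2\lan q,x\ran+2\lan r,u\ran+\lan Pz,z\ran,\\
&\text{subject to}\quad Ax+Bu+b=0,\qquad z:=Cx+Du+\sigma\in V .
\end{aligned}\right.
\end{equation}
It is the problem of \cite{SWY} when $V=\R^n$, and the doubly constrained problem when $V=\{0\}$. Our main result, Theorem \ref{main}, makes no assumption on $A,B,C,D$. It says that \eqref{static} is feasible and \eqref{TP} holds at its solution, for all $b,\sigma,q,r$ and $x$, exactly when
\begin{itemize}
\item $V+\im D=\R^n$;
\item an explicit uncontrolled linear system on $V^\perp$ is $L^2$-stable;
\item when that system starts from an eigenvector of its drift matrix, its mean decays at a faster exponential rate than its second moment;
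\item the optimal feedback gain is bounded uniformly in the horizon.
\end{itemize}
The case $V=\R^n$ is \cite[Theorem 5.1]{SWY}. The first three conditions involve only the system. The fourth can depend on the weights (Example \ref{ex2}), but it follows from the others in the cases listed in Corollary \ref{cor1}. This gives an algebraic classification for $m=1$ (Corollary \ref{cor2}) and, for $1\le m\le n$, an open set of non-stabilizable systems with the property (Corollary \ref{cor3}).

In the new cases the Riccati solution and the second moments of the state grow exponentially, so the arguments based on mean-square stability of the optimal closed loop do not apply. We work with the inverse of the Riccati solution, a classical device of control--filtering duality. The main difficulty is that the eigenvalues of this inverse may vanish at several different rates.

Section \ref{S2} collects preliminary facts. Section \ref{S3} introduces the static problem and the four conditions. Section \ref{S4} studies the inverse Riccati equation. The main theorem and its corollaries are proved in Section \ref{S5}, and Section \ref{S6} discusses their scope.

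\section{Preliminaries}\label{S2}

We write $|\cdot|$ for the Euclidean norm and the operator norm, $\spr$ for the spectral radius, and $|x|_M=\lan Mx,x\ran^{1/2}$ for $M\ge0$. If $M>0$, then $|\lan x,y\ran|\le|x|_M|y|_{M^{-1}}$. The notation $f\lesssim g$ means $f\le Kg$ with $K$ independent of the time variables, the horizon and the test vectors involved, and $f\asymp g$ means $f\lesssim g\lesssim f$. Symmetric matrices are compared as quadratic forms.

For linear maps $F,G$ of a Euclidean space, $[F,G]$ denotes the system $d\eta=F\eta\,ds+G\eta\,dW$. It is {\it $L^2$-stable} if all its solutions satisfy $\E\int_0^\infty|\eta|^2ds<\infty$. The system $[A,C;B,D]$ is {\it $L^2$-stabilizable} if $[A+B\Theta_0,C+D\Theta_0]$ is $L^2$-stable for some matrix $\Theta_0$. For symmetric $M$ put
\[
\cL_{F,G}(M)=MF+F^\top M+G^\top MG .
\]
We use the following standard facts; see \cite{SY20} and \cite[Section 3]{SWY}.

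\begin{lemma}\label{lyap}
{\rm(i)} If $F(\cdot),G(\cdot)$ are continuous, $M(s_0)\ge0$ and $\dot M\ge\cL_{F(s),G(s)}(M)$ for $s\ge s_0$, then $M(s)\ge0$ for $s\ge s_0$.

{\rm(ii)} For constant $F,G$, one has $\E|\eta(s)|^2=\lan e^{s\cL_{F,G}}(I)\eta(0),\eta(0)\ran$. The system $[F,G]$ is $L^2$-stable if and only if $e^{s\cL_{F,G}}$ decays exponentially, and if and only if $\cL_{F,G}(M)<0$ for some $M>0$.
\end{lemma}

The next estimate does not depend on the condition number of $M$.

\begin{lemma}\label{trace}
Suppose that $M>0$, $E\ge0$, $|F|\le c$ and $-cM\le\cL_{F,G}(M)+E\le cM$. Then $|Fx|_M+|Gx|_M\le c'|x|_M$ for all $x$, where $c'$ depends only on $c$ and the dimension.
\end{lemma}

\begin{proof}
Set $\tilde F=M^{1/2}FM^{-1/2}$, $\tilde G=M^{1/2}GM^{-1/2}$ and $\tilde E=M^{-1/2}EM^{-1/2}$. The matrix $\tilde F+\tilde F^\top+\tilde G^\top\tilde G+\tilde E$ has norm at most $c$. Since $\tr\tilde F=\tr F$, taking its trace bounds $\tilde G$ and $\tilde E$. Hence $\tilde F+\tilde F^\top$ is bounded. Finally,
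$2\tr(\tilde F^\top\tilde F)=\tr[(\tilde F+\tilde F^\top)^2]-2\tr(F^2)$.
\end{proof}

We write the Riccati equation in the remaining time $s=T-t$:
\begin{equation}\label{ric}
\dot\Sigma=\cL_{A_\Theta,C_\Theta}(\Sigma)+Q+\Theta^\top R\Theta,\qquad\Sigma(0)=0,
\end{equation}
where
\[
\cR=R+D^\top\Sigma D,\quad \Theta=-\cR^{-1}(B^\top\Sigma+D^\top\Sigma C),\quad A_\Theta=A+B\Theta,\quad C_\Theta=C+D\Theta
\]
are functions of $s$. The following result, which needs no stabilizability, is taken from \cite{SY20}; see also \cite[Lemma 2.1]{SWY}.

\begin{lemma}\label{LQ}
Equation \eqref{ric} has a unique solution on $[0,\infty)$, and $\Sigma(s)>0$ for $s>0$. When $b,\sigma,q,r$ vanish, the value of Problem {\rm(SLQ)}$_T$ is $\frac12\lan\Sigma(T)x,x\ran$. In general, the optimal control and the adjoint process are
\[
\bar u_T(t)=\Theta(T-t)\bar X_T(t)+\theta(T-t),\qquad \bar Y_T(t)=\Sigma(T-t)\bar X_T(t)+\varphi(T-t),
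\]
where
\begin{equation}\label{phi}
\dot\varphi=A_\Theta^\top\varphi+C_\Theta^\top\Sigma\sigma+\Theta^\top r+\Sigma b+q,\quad\varphi(0)=0,\qquad
\cR\theta=-(B^\top\varphi+D^\top\Sigma\sigma+r).
\end{equation}
\end{lemma}

We always use this continuous version of $\bar u_T$. The definition of $\Theta$ and \eqref{ric} give
\begin{equation}\label{ids}
R\Theta+B^\top\Sigma+D^\top\Sigma C_\Theta=0,\qquad
\dot\Sigma=Q+A^\top\Sigma+C^\top\Sigma C_\Theta+\Sigma A_\Theta .
\end{equation}
Define the {\it mean flow} by $\dot\Psi_T(t)=A_\Theta(T-t)\Psi_T(t)$ and $\Psi_T(0)=I$. Then
\begin{equation}\label{cocycle}
\Psi_T(t)=\Psi_{T-t'}(t-t')\Psi_T(t'),\qquad0\le t'\le t\le T .
\end{equation}
For $\xi(t)=\Psi_T(t)x$, differentiating $|\xi(t)|^2_{\Sigma(T-t)}$ and using \eqref{ric} yields
\begin{equation}\label{energy}
|\xi(t)|^2_{\Sigma(T-t)}+\int_0^t|C_\Theta(T-t')\xi(t')|^2_{\Sigma(T-t')}dt'\le|x|^2_{\Sigma(T)} .
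\end{equation}

\begin{lemma}\label{harnack}
The function $\Sigma$ is nondecreasing, and there is $\kappa>0$ such that
\begin{equation}\label{kappa}
0\le\dot\Sigma(s)\le\kappa\Sigma(s),\qquad s\ge1 .
\end{equation}
If $\Theta$ is bounded on $[0,\infty)$, then for $s\ge1$,
\begin{equation}\label{norm}
|A_\Theta x|_\Sigma+|C_\Theta x|_\Sigma\lesssim|x|_\Sigma,\qquad |Bu|_\Sigma\lesssim|u|+|Du|_\Sigma\asymp|u|_\cR .
\end{equation}
\end{lemma}

\begin{proof}
When \eqref{ric} is differentiated, the terms containing $\dot\Theta$ cancel by \eqref{ids}. Thus $\ddot\Sigma=\cL_{A_\Theta,C_\Theta}(\dot\Sigma)$ and $\dot\Sigma(0)=Q$, so $\dot\Sigma\ge0$. Choose $\kappa$ with $\dot\Sigma(1)\le\kappa\Sigma(1)$. Then $M=\kappa\Sigma-\dot\Sigma$ satisfies $\dot M\ge\cL_{A_\Theta,C_\Theta}(M)$, and Lemma \ref{lyap} gives \eqref{kappa}.

Let $\Theta$ be bounded. The first estimate in \eqref{norm} is Lemma \ref{trace} applied to \eqref{ric}. For the second, \eqref{ids} and $\Sigma\ge\Sigma(1)>0$ give
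\[
|Bu|_\Sigma^2=-\lan Ru,\Theta Bu\ran-\lan\Sigma Du,C_\Theta Bu\ran\lesssim(|u|+|Du|_\Sigma)|Bu|_\Sigma .\qedhere
\]
\end{proof}

We also need the deterministic form of the multiplicative ergodic theorem \cite[Proposition 1.3]{Ru}.

\begin{lemma}\label{ruelle}
Let $(M_k)$ be a bounded sequence of real $n\times n$ matrices, and set $M^{(k)}=M_k\cdots M_1$. Suppose that, for each $a$, the logarithm of the $a$-th singular value of $M^{(k)}$ divided by $k$ has a finite limit. Then $(M^{(k)\top}M^{(k)})^{1/(2k)}$ converges to a matrix $M_\infty$. For every $c\in\R$, the set $\{y:\limsup_k k^{-1}\log|M^{(k)}y|\le c\}$ is the sum of the eigenspaces of $M_\infty$ with eigenvalues at most $e^c$.
\end{lemma}

\section{The Stabilizable Subspace and the Static Optimization Problem}\label{S3}

By Lemma \ref{harnack}, $\Pi(s)=\Sigma(s)^{-1}$ decreases to a matrix $\Pi_\infty\ge0$, and $-\kappa\Pi\le\dot\Pi\le0$ for $s\ge1$. Put
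\[
V=\im\Pi_\infty,\qquad H=\ker\Pi_\infty=V^\perp,\qquad\Delta(s)=\Pi(s)-\Pi_\infty,\qquad\eps(s)=|\Delta(s)| .
\]
Let $\pi$ be the orthogonal projection onto $H$, and let $P$ be the Moore--Penrose inverse of $\Pi_\infty$. Since $|x|_\Sigma^2=\sup_y(2\lan x,y\ran-|y|_\Pi^2)$, exchanging two suprema gives
\[
\lim_{s\to\infty}\lan\Sigma(s)x,x\ran=\begin{cases}\lan Px,x\ran,&x\in V,\\+\infty,&x\notin V.\end{cases}
\]
Any two positive definite quadratic costs are comparable, so $V$ does not depend on $Q$ and $R$. We call it the {\it stabilizable subspace}; see \cite{MSS} for a recent study of stabilizable subspaces. The system is $L^2$-stabilizable if and only if $V=\R^n$. Indeed, a stabilizer bounds $\Sigma$. Conversely, if $\Sigma$ is bounded, then the limit of \eqref{ric} and Lemma \ref{lyap} show that $\lim\Theta(s)$ is a stabilizer.

\medskip
\noindent{\bf Problem (O).} Solve \eqref{static} with these $V$ and $P$.

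\begin{proposition}\label{kkt}
If Problem {\rm(O)} is feasible, it has a unique solution $(x^*,u^*)$, and there are $\lambda^*,\zeta^*\in\R^n$ with
\begin{equation}\label{KKT}
\begin{aligned}
&Qx^*+q+A^\top\lambda^*+C^\top\zeta^*=0,&&\quad Ax^*+Bu^*+b=0,\\
&Ru^*+r+B^\top\lambda^*+D^\top\zeta^*=0,&&\quad Cx^*+Du^*+\sigma=\Pi_\infty\zeta^* .
\end{aligned}
\end{equation}
It is feasible for all $b,\sigma$ if and only if
\begin{equation}\label{inj}
(y,\zeta)\in\R^n\times H,\quad A^\top y+C^\top\zeta=0,\quad B^\top y+D^\top\zeta=0\quad\Longrightarrow\quad y=\zeta=0 .
\end{equation}
In that case $\lambda^*$ and $\zeta^*$ are unique.
\end{proposition}

\begin{proof}
The objective is strongly convex, and the constraints $Ax+Bu+b=0$ and $\pi(Cx+Du+\sigma)=0$ are affine. So there is a unique minimizer, with multipliers $2\lambda^*\in\R^n$ and $2\eta^*\in H$. Take $\zeta^*=P(Cx^*+Du^*+\sigma)+\eta^*$. Feasibility for all $b,\sigma$ means that $(x,u)\mapsto(Ax+Bu,\pi(Cx+Du))$ maps onto $\R^n\times H$, and \eqref{inj} says that the transpose of this map is injective. Uniqueness follows by applying \eqref{inj} to the difference of two pairs of multipliers.
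\end{proof}

\begin{definition}\label{ET}
The matrices $(A,B,C,D,Q,R)$ have the {\it exponential turnpike property in the mean}, abbreviated (ET), if the following holds for all $b,\sigma,q,r$. Problem (O) is feasible, and for every $x\in\R^n$ there are $K,\mu>0$ such that its solution $(x^*,u^*)$ satisfies \eqref{TP} for all $T>0$.
\end{definition}

Remark \ref{unique} shows that when Problem (O) is feasible, no other point can serve as the turnpike for all initial states.

\begin{definition}
A {\it dual pair} on a subspace $H_0\subseteq\R^n$ is a pair of linear maps $F,G:H_0\to H_0$ such that
\begin{equation}\label{dual}
B^\top\eta+D^\top G\eta=0,\qquad F\eta=-A^\top\eta-C^\top G\eta,\qquad\eta\in H_0 .
\end{equation}
\end{definition}

Equivalently,
\begin{equation}\label{dual2}
\lan F\eta,x\ran+\lan\eta,Ax+Bu\ran+\lan G\eta,Cx+Du\ran=0,\qquad\eta\in H_0,\ x\in\R^n,\ u\in\R^m .
\end{equation}
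Thus the projection $X_0$ of a homogeneous state process onto $H_0$ satisfies an equation of the form $dX_0=-(F^\top X_0+G^\top z)dt+z\,dW$. This is the backward structure of Peng \cite{Pe}. Its Lyapunov operator also appears in Sun's Hautus test for stabilizability \cite{Su}. Dual pairs give a way to identify $H$.

\begin{lemma}\label{cert}
Suppose that $H_0$ carries a dual pair for which $[F,G]$ is $L^2$-stable. Then $H_0\subseteq H$. Suppose also that for some $\Theta_0$ the subspace $H_0^\perp$ is invariant under $A+B\Theta_0$ and $C+D\Theta_0$, and that the restricted system is $L^2$-stable. Then $H_0=H$.
\end{lemma}

\begin{proof}
Let $\eta(\cdot)$ solve $[F,G]$, and let $X$ solve \eqref{state} with $b=\sigma=0$ and any control. By It\^o's formula and \eqref{dual2}, $\E\lan\eta(t),X(t)\ran$ is constant. Hence, for some $\beta>0$,
\begin{equation}\label{grow}
\lan\eta(0),x\ran^2\lesssim e^{-\beta t}|\eta(0)|^2\,\E|X(t)|^2 .
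\end{equation}
So the value is unbounded in $T$ unless $x\perp H_0$, which proves $V\subseteq H_0^\perp$. Under the second hypothesis, the feedback $\Theta_0$ shows that $H_0^\perp\subseteq V$.
\end{proof}

We now introduce the four conditions.

\medskip
\noindent{\bf(C1)} $V+\im D=\R^n$; equivalently, $D^\top$ is injective on $H$.

\medskip
Proposition \ref{structure} will show that under (C1) the subspace $H$ carries exactly one dual pair $F,G$. For $\eta$ in $H$ or in its complexification, let $\eta(\cdot)$ be the solution of $[F,G]$ starting from $\eta$, and set
\[
\gamma(\eta)=-\limsup_{s\to\infty}\frac1s\log\E|\eta(s)|^2 .
\]
This number is finite for $\eta\ne0$, since $\E|\eta(s)|^2\ge|e^{sF}\eta|^2$.

\medskip
\noindent{\bf(C2)} The system $[F,G]$ on $H$ is $L^2$-stable.

\medskip
\noindent{\bf(C3)} If $F\eta=-\alpha\eta$ with $\alpha\in\mathbb C$ and $\eta\ne0$ in the complexification of $H$, then $\re\alpha>\gamma(\eta)$.

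\medskip
\noindent{\bf(C4)} $\sup_{s\ge0}|\Theta(s)|<\infty$.

\medskip
For a stabilizable system, $H=\{0\}$ and $\Sigma$ is bounded, so all four conditions hold. Theorem \ref{main} will show that together they are equivalent to (ET). Two examples illustrate this.

\begin{example}\label{ex1}
Let $n=m=1$ and $dX=(aX+2u+b)dt+(u+\sigma)dW$. Since $2(a+2\Theta_0)+\Theta_0^2=(\Theta_0+2)^2+2a-4$, the system is stabilizable exactly when $a<2$. For $a\ge2$ we have
\[
V=\{0\},\qquad F=-a,\qquad G=-2,\qquad\gamma=2a-4,\qquad\Theta=-\frac{2\Sigma}{R+\Sigma}.
\]
Conditions (C1) and (C4) hold, (C2) means $a>2$, and (C3) means $a<4$. Therefore (ET) holds if and only if $a<4$ and $a\ne2$. For $2<a<4$ the turnpike is $u^*=-\sigma$, $x^*=(2\sigma-b)/a$, whatever the cost.
\end{example}

\begin{example}\label{ex2}
Let $n=m=2$, $R=I$, and
\[
A=\diag(-2,3),\quad B=\diag(1,2),\quad C=\diag(-2,0),\quad D=\diag(0,1).
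\]
Direct substitution in \eqref{ric} gives
\[
\dot\Sigma_{11}=Q_{11}-\Sigma_{11}^2,\qquad\dot\Sigma_{12}=Q_{12}+(1-\Sigma_{11})\Sigma_{12},\qquad
\Theta=-\begin{pmatrix}\Sigma_{11}&\Sigma_{12}\\0&\frac{2\Sigma_{22}}{1+\Sigma_{22}}\end{pmatrix}.
\]
Thus $\Sigma_{11}$ increases to $\sqrt{Q_{11}}$, and $e_1\in V$. The line $\R e_2$ carries the stable dual pair $F=-3$, $G=-2$, so it equals $H$. Conditions (C1)--(C3) hold, with $\gamma=2<3$. Problem (O) penalizes the first component of the diffusion and forces the second to vanish. Finally, $\Sigma_{12}$ is bounded if and only if $Q_{12}=0$ or $Q_{11}>1$, and so (ET) holds exactly for these weights. In particular, no condition on $A,B,C,D$ alone can replace (C4).
\end{example}

\section{Convergence of the Inverse Riccati Equation}\label{S4}

For $s>0$ define
\[
\cC(s)=\Sigma C_\Theta\Pi,\qquad\cA(s)=-A^\top-C^\top\cC(s)-Q\Pi,\qquad N(s)=\Pi+DR^{-1}D^\top .
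\]
From \eqref{ids}, $\Pi\cC(s)=C_\Theta\Pi$ and $\dot\Pi=-\Pi\dot\Sigma\Pi$ we obtain
\begin{equation}\label{dualids}
\Theta\Pi=-R^{-1}[B^\top+D^\top\cC(s)],\qquad N\cC(s)=C\Pi-DR^{-1}B^\top,\qquad\dot\Pi=\Pi\cA(s)-A_\Theta\Pi,
\end{equation}
and also
\begin{equation}\label{costate}
\frac d{dt}\big[\Sigma(T-t)\Psi_T(t)\big]=\cA(T-t)\,\Sigma(T-t)\Psi_T(t),\qquad0\le t<T .
\end{equation}
For $M\ge0$ let
\[
h(M,y,\zeta)=|B^\top y+D^\top\zeta|^2_{R^{-1}}+|\zeta|_M^2-2\lan My,A^\top y+C^\top\zeta\ran-|My|_Q^2 .
\]
Then, for all $y,\zeta\in\R^n$,
\begin{equation}\label{var}
\lan\dot\Pi y,y\ran=h(\Pi,y,\cC(s)y)=h(\Pi,y,\zeta)-|\zeta-\cC(s)y|_N^2 .
\end{equation}
To see the first equality, put $x=\Pi y$, $u=\Theta x$ and $\zeta=\cC(s)y$. By \eqref{dualids},
\[
\lan\dot\Pi y,y\ran=-\lan x,A^\top y+C^\top\zeta\ran-|x|_Q^2-\lan Ax+Bu,y\ran .
\]
Add $0=|\zeta|^2_\Pi-\lan Cx+Du,\zeta\ran$ and use $u=-R^{-1}(B^\top y+D^\top\zeta)$. The second equality in \eqref{var} is completion of the square in $\zeta$, using the middle identity of \eqref{dualids}. In matrix form, the first equality reads
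\begin{equation}\label{dualric}
\dot\Pi=\cL_{\cA(s),\cC(s)}(\Pi)+\Pi Q\Pi+[B^\top+D^\top\cC(s)]^\top R^{-1}[B^\top+D^\top\cC(s)] .
\end{equation}

\begin{proposition}\label{structure}
Let {\rm(C1)} hold. Then $N(s)^{-1}$ is bounded, and $\cA(s),\cC(s)$ converge as $s\to\infty$ to matrices $\cA,\cC$ with the following properties.

{\rm(i)} They leave $H$ invariant, and their restrictions $F,G$ form the unique dual pair on $H$.

{\rm(ii)} $\cL_{\cA,\cC}(\Pi_\infty)\le-\Pi_\infty Q\Pi_\infty$, and $h(\Pi_\infty,y,\zeta)\ge0$ for all $y,\zeta$.

{\rm(iii)} One has $N[\cC(s)-\cC]=C\Delta-\Delta\cC$ and
\begin{equation}\label{Delta}
\dot\Delta=\cL_{\cA,\cC}(\Delta)-\Delta Q\Delta-(C\Delta-\Delta\cC)^\top N^{-1}(C\Delta-\Delta\cC).
\end{equation}

{\rm(iv)} Some feedback leaves $V$ invariant and makes the restricted system $L^2$-stable.
\end{proposition}

\begin{proof}
The matrices $N(s)$ decrease to $\Pi_\infty+DR^{-1}D^\top$, whose kernel is $H\cap\ker D^\top=\{0\}$. By \eqref{dualids} and \eqref{dualric}, $\cC(s)$, $\cA(s)$ and $\dot\Pi(s)$ converge. The last limit is zero because $\Pi$ converges. Hence
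\begin{equation}\label{dualare}
\cL_{\cA,\cC}(\Pi_\infty)+\Pi_\infty Q\Pi_\infty+(B^\top+D^\top\cC)^\top R^{-1}(B^\top+D^\top\cC)=0 .
\end{equation}
This and the limit of \eqref{var} prove (ii).

For $\eta\in H$, the quadratic form of \eqref{dualare} gives $|\cC\eta|^2_{\Pi_\infty}+|(B^\top+D^\top\cC)\eta|^2_{R^{-1}}=0$. So $\cC\eta\in H$ and $B^\top\eta+D^\top\cC\eta=0$. Applying \eqref{dualare} to the vector $\eta$ now gives $\Pi_\infty\cA\eta=0$. Also $\cA\eta=-A^\top\eta-C^\top\cC\eta$. The dual pair is unique because $D^\top$ is injective on $H$. This proves (i).

The first identity in (iii) is the middle identity of \eqref{dualids} minus its limit. Take $\zeta=\cC y$ in \eqref{var} and subtract $h(\Pi_\infty,y,\cC y)=0$ to get \eqref{Delta}.

For (iv), let $x\in V$, $y=Px$ and $u=-R^{-1}(B^\top+D^\top\cC)y$. The limits of \eqref{dualids} give $Ax+Bu=\Pi_\infty\cA y$ and $Cx+Du=\Pi_\infty\cC y$. Both vectors lie in $V$, and
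\[
2\lan Px,Ax+Bu\ran+|Cx+Du|_P^2=\lan\cL_{\cA,\cC}(\Pi_\infty)y,y\ran\le-|x|^2_Q .
\]
Now apply Lemma \ref{lyap} on $V$.
\end{proof}

Define two positive definite operators on $H$ by
\[
\Lambda(s)=\pi\Pi(s)|_H=\pi\Delta(s)|_H,\qquad\Gamma(s)=e^{s\cL_{F,G}}(I).
\]

\begin{lemma}\label{compare}
Let {\rm(C1)} hold. For $s\ge1$, $v\in V$ and $\eta\in H$,
\begin{gather}
|v+\eta|_\Pi^2\asymp|v|^2+|\eta|^2_\Lambda,\qquad|v+\eta|^2_\Sigma\asymp|v|^2+|\eta|^2_{\Lambda^{-1}},\label{split}\\
|F\eta|_\Lambda+|G\eta|_\Lambda\lesssim|\eta|_\Lambda .\label{adapt}
\end{gather}
Moreover, there is $K>0$ such that
\begin{equation}\label{twosided}
\exp\Big(-K\int_1^s\eps(t)dt\Big)\Gamma(s)\lesssim\Lambda(s)\lesssim\Gamma(s),\qquad s\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
We have $|v+\eta|_\Pi\ge|v|_{\Pi_\infty}\gtrsim|v|\gtrsim|v|_\Pi$. The triangle inequality gives the first part of \eqref{split}, and inversion gives the second.

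Since $|\Delta\eta|^2\le\eps|\eta|_\Lambda^2$ for $\eta\in H$, restricting the quadratic form of \eqref{Delta} to $H$ yields
\[
\dot\Lambda=\cL_{F,G}(\Lambda)-E,\qquad0\le E\le\delta(\Lambda+G^\top\Lambda G),
\]
where $\delta(s)$ is a constant multiple of $\eps(s)$. For large $s$ we have $\delta\le1/2$ and
\[
\dot\Lambda=\cL_{F-\delta I/2,\,\sqrt{1-\delta}\,G}(\Lambda)+\big[\delta(\Lambda+G^\top\Lambda G)-E\big],\qquad-\kappa\Lambda\le\dot\Lambda\le0 .
\]
Lemma \ref{trace} gives \eqref{adapt} for these $s$, and compactness gives it for the others. Consequently
\[
\cL_{F,G}(\Lambda)-K\eps\Lambda\le\dot\Lambda\le\cL_{F,G}(\Lambda),\qquad s\ge1,
\]
and \eqref{twosided} follows from Lemma \ref{lyap}(i).
\end{proof}

\begin{theorem}\label{conv}
Let {\rm(C1)} hold. Then {\rm(C2)} is equivalent to the exponential decay of $|\Lambda(s)|$, and also to that of $\eps(s)$. In this case $\Lambda\asymp\Gamma$ on $[1,\infty)$, and the eigenvalues $\lambda_1(s)\le\dots\le\lambda_n(s)$ of $\Sigma(s)$ satisfy
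\begin{equation}\label{eigs}
\lambda_a(s)\asymp s^{\nu_a}e^{\gamma_as},\qquad s\ge1,
\end{equation}
for some integers $\nu_a$ and reals $\gamma_a$. Here $\nu_a=\gamma_a=0$ for $a\le\dim V$, and $\gamma_a>0$ for $a>\dim V$.
\end{theorem}

\begin{proof}
Clearly $|\Lambda|\le\eps$. Since $\eps(s)\to0$, \eqref{twosided} shows that exponential decay of $\Lambda$ implies that of $\Gamma$, which is (C2).

Assume (C2), and choose $M>0$ on $H$ with $\cL_{F,G}(M)\le-2I$. Since $H$ is invariant under $\cA$ and $\cC$, we have, for $y=v+\eta$ with $v\in V$ and $\eta\in H$,
\[
\lan\cL_{\cA,\cC}(\pi M\pi)y,y\ran\le-|\eta|^2+K|v|^2 .
\]
By Proposition \ref{structure}(ii), $\cL_{\cA,\cC}(c\Pi_\infty+\pi M\pi)<0$ for large $c$. So $[\cA,\cC]$ is $L^2$-stable. In particular,
\begin{equation}\label{hurwitz}
\spr(e^{\cA})<1 .
\end{equation}
As $\dot\Delta\le\cL_{\cA,\cC}(\Delta)$ and $\Delta\ge0$, the function $\eps$ decays exponentially. Then \eqref{twosided} gives $\Lambda\asymp\Gamma$.

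By \eqref{split} and the min-max principle, it remains to show that each eigenvalue of $\Gamma(s)$ is comparable to a function $s^\nu e^{-\gamma s}$. The decay of $\Gamma$ then forces $\gamma>0$. Let $f_p(s)$ be the $p$-th elementary symmetric function of the eigenvalues of $\Gamma(s)$. It is comparable to the product of the $p$ largest ones. It is also a polynomial in the entries of $\Gamma(s)$, hence a finite sum $\sum_j\wp_j(s)e^{\omega_js}$ with distinct $\omega_j\in\mathbb C$ and nonzero polynomials $\wp_j$.

For $\tau\in[0,1]$ we have $\Gamma(\tau)\asymp I$, so $\Gamma(s+\tau)=e^{s\cL_{F,G}}(\Gamma(\tau))\asymp\Gamma(s)$. Hence $f_p(s)\asymp\max_{\tau\in[0,1]}|f_p(s+\tau)|$. The functions $\tau\mapsto f_p(s+\tau)$ lie in a fixed finite-dimensional space with basis $\tau^ie^{\omega_j\tau}$, on which all norms are equivalent. Therefore
\[
f_p(s)\asymp\sum_{i,j}|\wp_j^{(i)}(s)|e^{s\re\omega_j}\asymp s^{\nu}e^{cs},\qquad s\ge1,
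\]
for an integer $\nu$ and a real $c$ depending on $p$. The $p$-th largest eigenvalue is comparable to $f_p/f_{p-1}$, where $f_0=1$. This proves \eqref{eigs}.
\end{proof}

\section{The Turnpike Property}\label{S5}

We can now state the main result.

\begin{theorem}\label{main}
Let $Q,R>0$, and let $A,B,C,D$ be arbitrary. Then {\rm(ET)} holds if and only if {\rm(C1)--(C4)} hold. In this case, for all $b,\sigma,q,r$ there are $K,\mu>0$, independent of $T$ and $x$, such that
\begin{multline}\label{mainest}
|\E\bar X_T(t)-x^*|+|\E\bar u_T(t)-u^*|+\big|[I+\Sigma(T-t)]^{-1}[\E\bar Y_T(t)-\lambda^*]\big|\\
\le K\big[|x-x^*|e^{-\mu t}+e^{-\mu(T-t)}\big],\qquad0\le t\le T .
\end{multline}
\end{theorem}

For a stabilizable system $\Sigma$ is bounded, and \eqref{mainest} gives the estimate of \cite[Theorem 5.1]{SWY}, including its adjoint part. Otherwise the weight $[I+\Sigma]^{-1}$ cannot be dropped, because for homogeneous data $\E\bar Y_T(0)=\Sigma(T)x$ is unbounded when $x\notin V$. Under (C1) and (C2), \eqref{grow} also shows that $\E|\bar X_T(t)|^2$ grows exponentially for such data and such $x$. So in the new cases there is no mean-square turnpike around a process bounded in $L^2$.

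The first corollary gives cases in which (C4) need not be checked.

\begin{corollary}\label{cor1}
Let {\rm(C1)} hold with $H\ne\{0\}$, and suppose that $F$ and $G$ have no common invariant subspace other than $\{0\}$ and $H$. Let $-\gamma$ be the largest real part of an eigenvalue of $\cL_{F,G}$. Assume one of the following:

{\rm(a)} $\dim H=m$;

{\rm(b)} every eigenvalue of the operator $\Xi\mapsto\cA^\top\Xi+\Xi F+\cC^\top\Xi G$, acting on linear maps $H\to V$, has real part less than $-\gamma$.

\noindent Then {\rm(ET)} holds if and only if $0<\gamma<\re\alpha$ for every eigenvalue $-\alpha$ of $F$.
\end{corollary}

\begin{corollary}\label{cor2}
Let $m=1$. Then {\rm(ET)} holds if and only if either the system is $L^2$-stabilizable, or there are $\eta\in\R^n$ and $a,\rho\in\R$ such that
\[
D^\top\eta=1,\qquad B^\top\eta=\rho,\qquad(A-\rho C)^\top\eta=a\eta,\qquad\rho^2/2<a<\rho^2,
\]
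and the restriction of $[A-B\eta^\top C,\,C-D\eta^\top C]$ to the invariant subspace $\eta^\perp$ is $L^2$-stable.
\end{corollary}

\begin{corollary}\label{cor3}
For $1\le m\le n$ there is a nonempty open set of quadruples $(A,B,C,D)$ that are not $L^2$-stabilizable and have {\rm(ET)} for all $Q,R>0$.
\end{corollary}

The central step in the proof of the theorem is to decide when the mean flow is uniformly stable, that is, when there are $K,\mu>0$ with
\begin{equation}\label{ues}
|\Psi_T(t)|\le Ke^{-\mu t},\qquad0\le t\le T<\infty .
\end{equation}
The argument does not require $\Theta(s)$ to converge. It follows the familiar method of passing to limits of time translates, combined with a rescaling by the eigenvalues of $\Sigma$.

\begin{lemma}\label{stab}
Let {\rm(C1)}, {\rm(C2)} and {\rm(C4)} hold. Then \eqref{ues} is equivalent to {\rm(C3)}.
\end{lemma}

\begin{proof}
Split $\{1,\dots,n\}$ into the maximal groups on which $(\gamma_a,\nu_a)$ in \eqref{eigs} is constant. Number them $i=0,\dots,l$ in increasing order, where group $0$ is $\{1,\dots,\dim V\}$ and is omitted if it is empty. Let $\rho_i(s)$ be the common value of $s^{\nu_a}e^{\gamma_as}$ in group $i$, and let $g_i$ be the common value of $\gamma_a$. Then $0=g_0<g_1\le\dots\le g_l$, and $\rho_i/\rho_{i+1}\to0$. All block decompositions below refer to these groups.

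\smallskip
{\it Step 1: limit flows.} Let $T_k\to\infty$ be integers. Choose orthogonal $O_k$ with $O_k^\top\Sigma(T_k)O_k=\diag(\lambda_a(T_k))$, and let $S_k$ be block diagonal with blocks $\rho_i(T_k)^{1/2}I$. For an integer $\tau\ge0$ and large $k$, set
\begin{align*}
M_k(\tau)&=S_k^{-1}O_k^\top\Sigma(T_k-\tau)O_kS_k^{-1},\\
\Phi_k(\tau)&=O_k^\top\Psi_{T_k-\tau}(1)O_k,\\
\Upsilon_k(\tau)&=O_k^\top\Sigma(T_k-\tau-1)\Psi_{T_k-\tau}(1)\Pi(T_k-\tau)O_k .
\end{align*}
With $\tilde\Phi_k=S_k\Phi_kS_k^{-1}$ and $\tilde\Upsilon_k=S_k^{-1}\Upsilon_kS_k$, these definitions give
\begin{equation}\label{intertwine}
M_k(\tau+1)\tilde\Phi_k(\tau)=\tilde\Upsilon_k(\tau)M_k(\tau).
\end{equation}
By (C4), $\Phi_k(\tau)$ is bounded uniformly in $k$ and $\tau$. For fixed $\tau$, the matrices $M_k(\tau)$ and their inverses are bounded by \eqref{eigs} and \eqref{kappa}. Then $\tilde\Phi_k(\tau)$ is bounded by \eqref{energy}, and $\tilde\Upsilon_k(\tau)$ by \eqref{intertwine}. Pass to a subsequence along which $O_k$ and all these matrices converge for every $\tau$. Denote the limits by dropping $k$. By \eqref{costate} and $\cA(s)\to\cA$, we have $\Upsilon(\tau)=\Upsilon:=O^\top e^{\cA}O$ for all $\tau$.

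The $(i,j)$ block of $\tilde\Phi_k$ is $(\rho_i/\rho_j)^{1/2}(T_k)$ times that of $\Phi_k$, and both are bounded. Hence $\Phi(\tau)$ is block upper triangular, $\tilde\Phi(\tau)$ is block lower triangular, and they have the same diagonal blocks $\Phi^i(\tau)$. In the same way, $\Upsilon$ is block lower triangular, $\tilde\Upsilon(\tau)$ is block upper triangular, and they have the same diagonal blocks $\Upsilon^i$.

\smallskip
{\it Step 2: the diagonal blocks.} Factor $M_k(\tau)=U_kZ_kU_k^\top$, with $U_k$ block upper triangular with identity diagonal blocks and $Z_k=\diag(Z_k^i)>0$. The factors depend continuously on the positive definite matrix, so they converge to the factors $U(\tau),Z(\tau)$ of $M(\tau)$. The limit of \eqref{intertwine} becomes
\[
Z(\tau+1)U(\tau+1)^\top\tilde\Phi(\tau)[U(\tau)^\top]^{-1}=U(\tau+1)^{-1}\tilde\Upsilon(\tau)U(\tau)Z(\tau).
\]
All factors on the left are block lower triangular, and all those on the right are block upper triangular. Comparing diagonal blocks gives
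\begin{equation}\label{blocks}
Z^i(\tau+1)\Phi^i(\tau)=\Upsilon^iZ^i(\tau).
\end{equation}
Next,
\[
O_k^\top\Sigma(T_k-\tau)O_k=(S_kU_kS_k^{-1})\,\diag\big(\rho_i(T_k)Z_k^i\big)\,(S_kU_kS_k^{-1})^\top,\qquad S_kU_kS_k^{-1}\to I .
\]
By the min-max principle, the eigenvalues of $Z^i(\tau)$ are the limits of $\lambda_a(T_k-\tau)/\rho_i(T_k)$ for $a$ in group $i$. Since $\rho_i(T_k-\tau)/\rho_i(T_k)\to e^{-g_i\tau}$, \eqref{eigs} gives $Z^i(\tau)\asymp e^{-g_i\tau}I$, with constants independent of $\tau$. Thus \eqref{blocks} yields
\begin{equation}\label{products}
|\Phi^i(\tau-1)\cdots\Phi^i(\tau')|\asymp e^{g_i(\tau-\tau')}\big|(\Upsilon^i)^{\tau-\tau'}\big|,\qquad0\le\tau'<\tau .
\end{equation}

\smallskip
{\it Step 3: the spectral condition.} We claim that, for any limit constructed in Step 1, (C3) is equivalent to
\begin{equation}\label{spec}
\spr(\Upsilon^i)<e^{-g_i}\quad\text{for all }i .
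\end{equation}
For $i=0$ this inequality always holds, by \eqref{hurwitz}. For $c>0$ let $H_c=\{\eta\in H:\gamma(\eta)\ge c\}$. Since $\Lambda\asymp\Gamma$, \eqref{adapt} shows that $H_c$ is $F$-invariant. By \eqref{split} and \eqref{kappa},
\[
H_c=\Big\{y\in\R^n:\limsup_{k\to\infty}k^{-1}\log|y|_{\Pi(k)}\le-c/2\Big\}.
\]
Apply Lemma \ref{ruelle} to $M^{(k)}=\Pi(k)^{1/2}$. Its hypotheses hold by \eqref{eigs} and because $|\Pi(k)^{1/2}\Pi(k-1)^{-1/2}|\le1$ for $k\ge2$. Computing the limit along $T_k$ gives $M_\infty=O\diag(e^{-\gamma_a/2})O^\top$. So $H_c$ is spanned by the columns of $O$ in the groups with $g_i\ge c$.

Since $\Upsilon$ is block lower triangular, the spectrum of $e^F$ on $H_c$ is the union of the spectra of the $\Upsilon^i$ with $g_i\ge c$. Hence \eqref{spec} is equivalent to $\spr(e^F|_{H_c})<e^{-c}$ for all $c>0$ with $H_c\ne\{0\}$. An eigenvector $\eta$ of $F$ lies in the complexification of $H_c$ exactly when $c\le\gamma(\eta)$, and $\gamma(\eta)>0$ by (C2). This proves the claim.

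\smallskip
{\it Step 4: conclusion.} By \eqref{cocycle},
\[
\Phi(\tau-1)\cdots\Phi(0)=\lim_kO_k^\top\Psi_{T_k}(\tau)O_k .
\]
If \eqref{ues} holds, this product and its diagonal blocks decay exponentially. Then \eqref{products} gives \eqref{spec}, and hence (C3).

Conversely, assume (C3). Then the products in \eqref{products} are at most $Kc_0^{\tau-\tau'}$ for some $c_0\in(0,1)$. Expand the product of the uniformly bounded triangular matrices $\Phi(\tau)$ in blocks. Each nonzero term contains at most $l$ off-diagonal factors, so
\[
|\Phi(\tau-1)\cdots\Phi(0)|\lesssim(1+\tau)^lc_0^\tau\to0 .
\]
It follows that there is $k_0$ such that, for each integer $T\ge k_0$, some integer $\tau\in[1,k_0]$ has $|\Psi_T(\tau)|\le1/2$. Otherwise there would be integers $T_k\ge k$ with $|\Psi_{T_k}(\tau)|>1/2$ for $\tau=1,\dots,k$, and Step 1 would produce a limit product that does not tend to zero. Now iterate with \eqref{cocycle}. The intervals left over at the two ends have bounded length, and $A_\Theta$ is bounded. This proves \eqref{ues}.
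\end{proof}

The next proposition describes the deviation from the static solution. It uses none of (C1)--(C4).

\begin{proposition}\label{error}
Let Problem {\rm(O)} be feasible. With the notation of \eqref{KKT}, set
\[
\psi=\varphi+\Sigma x^*-\lambda^*,\qquad\vartheta=\theta+\Theta x^*-u^*,\qquad d=-\Sigma\Delta\zeta^* .
\]
Then $|d|_\Pi^2\le\eps|\zeta^*|^2$, the function $d$ extends continuously to $s=0$, and
\begin{equation}\label{psi}
\dot\psi=A_\Theta^\top\psi+C_\Theta^\top d,\quad\psi(0)=-\lambda^*,\qquad\cR\vartheta=-(B^\top\psi+D^\top d).
\end{equation}
Moreover, $\xi(t)=\E\bar X_T(t)-x^*$ satisfies
\begin{equation}\label{xi}
\dot\xi=A_\Theta\xi+B\vartheta,\qquad\E\bar u_T-u^*=\Theta\xi+\vartheta,\qquad\E\bar Y_T-\lambda^*=\Sigma\xi+\psi,
\end{equation}
where the functions of $s$ are evaluated at $T-t$.
\end{proposition}

\begin{proof}
The bound on $d$ follows from $\Delta\Sigma\Delta\le\Delta$, which holds because $0\le\Delta\le\Pi$. With $z^*=Cx^*+Du^*+\sigma$ we have $d=\Sigma z^*-\zeta^*$. By \eqref{phi} and \eqref{KKT},
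\[
-\cR\vartheta=B^\top(\varphi+\Sigma x^*)+D^\top\Sigma z^*+Ru^*+r=B^\top\psi+D^\top d .
\]
The transposes of \eqref{ids} give
\[
\dot\Sigma x^*=Qx^*+\Sigma Ax^*+C_\Theta^\top\Sigma Cx^*+A_\Theta^\top\Sigma x^*,\qquad
\Sigma(Ax^*+b)=-\Sigma Bu^*=C_\Theta^\top\Sigma Du^*+\Theta^\top Ru^* .
\]
Hence
\[
\dot\psi=A_\Theta^\top(\varphi+\Sigma x^*)+C_\Theta^\top\Sigma z^*+(Qx^*+q)+\Theta^\top(Ru^*+r)=A_\Theta^\top\psi+C_\Theta^\top d .
\]
Finally, \eqref{xi} follows by taking expectations in \eqref{state} and Lemma \ref{LQ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
{\it Sufficiency.} Assume (C1)--(C4). We first verify \eqref{inj}. If $(y,\zeta)$ satisfies its hypothesis, Proposition \ref{structure}(ii) gives $0\le h(\Pi_\infty,y,\zeta)=-|\Pi_\infty y|_Q^2$, so $y\in H$. Then $\zeta=Gy$ by (C1), and $Fy=0$. By (C2), $F$ is invertible, so $y=\zeta=0$. Thus Problem (O) is always feasible.

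By Lemma \ref{stab} and Theorem \ref{conv}, \eqref{ues} holds and $|d(s)|_{\Pi(s)}\lesssim e^{-\beta s}$ for $s\ge1$, with some $\beta>0$. Also $|d(s)|\lesssim e^{\kappa s}$ for $s\ge0$. For $w\in\R^n$, \eqref{psi} gives
\[
\lan\psi(s),w\ran=-\lan\lambda^*,\Psi_s(s)w\ran+\int_0^s\lan d(s-t),C_\Theta(s-t)\Psi_s(t)w\ran dt .
\]
Choose $\delta\in(0,1)$ with $\kappa\delta<\mu(1-\delta)$, where $\mu$ is the rate in \eqref{ues}, and let $s\ge1/\delta$. On $[0,(1-\delta)s]$ we use the bound on $|d|_\Pi$, the Cauchy--Schwarz inequality and \eqref{energy}. On the rest of the interval, and for the first term, we use the bound on $|d|$, (C4) and \eqref{ues}. The result is
\[
|\lan\psi(s),w\ran|\lesssim e^{-\beta\delta s}|w|_{\Sigma(s)}+e^{[\kappa\delta-\mu(1-\delta)]s}|w| .
\]
Since $|w|\lesssim|w|_{\Sigma(s)}$, the quantity $|\psi(s)|_{\Pi(s)}$ decays exponentially. By \eqref{psi} and \eqref{norm},
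\[
|\vartheta|_\cR^2\le|\psi|_\Pi|B\vartheta|_\Sigma+|d|_\Pi|D\vartheta|_\Sigma\lesssim(|\psi|_\Pi+|d|_\Pi)|\vartheta|_\cR .
\]
Using $(I+\Sigma)^{-2}\le\Pi$, and continuity on $[0,1/\delta]$, we conclude that for some $\mu'>0$,
\[
|\vartheta(s)|+|[I+\Sigma(s)]^{-1}\psi(s)|\lesssim e^{-\mu's},\qquad s\ge0 .
\]
Now \eqref{xi} and \eqref{ues} give
\[
|\xi(t)|\lesssim e^{-\mu t}|x-x^*|+\int_0^te^{-\mu(t-t')}e^{-\mu'(T-t')}dt'\lesssim e^{-\mu t}|x-x^*|+e^{-\mu'(T-t)} .
\]
The other two identities in \eqref{xi} then yield \eqref{mainest}, with rate $\min(\mu,\mu')$.

\smallskip
{\it Necessity of {\rm(C4)} and \eqref{ues}.} Assume (ET). For homogeneous data the solution of Problem (O) is $(0,0)$. Letting $x$ run through a basis, we get
\[
|\Psi_T(t)|+|\Theta(T-t)\Psi_T(t)|\le K\big[e^{-\mu t}+e^{-\mu(T-t)}\big].
\]
At $t=0$ this gives (C4). For a large fixed $\tau$ it gives $|\Psi_T(\tau)|\le1/2$ whenever $T\ge2\tau$. Iterating with \eqref{cocycle}, and using (C4) on the last interval, we obtain \eqref{ues}.

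\smallskip
{\it Necessity of {\rm(C1)}.} By \eqref{norm}, $Du\in V$ implies $Bu\in V$. Taking orthogonal complements gives $B^\top H\subseteq D^\top H$. Hence the space
\[
\mathcal Z=\{(y,\zeta)\in H\times H:B^\top y+D^\top\zeta=0\}
\]
has dimension $\dim H+\dim(H\cap\ker D^\top)$. For $(y,\zeta)\in\mathcal Z$ and $v\in V$, \eqref{norm} gives
\[
|\lan A^\top y+C^\top\zeta,v\ran|=|\lan y,A_\Theta v\ran+\lan\zeta,C_\Theta v\ran|\lesssim(|y|_\Pi+|\zeta|_\Pi)|v|_\Sigma\to0\quad\text{as }s\to\infty .
\]
So $(y,\zeta)\mapsto A^\top y+C^\top\zeta$ maps $\mathcal Z$ into $H$. Since (ET) includes feasibility, \eqref{inj} holds and this map is injective. Therefore $H\cap\ker D^\top=\{0\}$, which is (C1).

\smallskip
{\it Necessity of {\rm(C2)} and {\rm(C3)}.} We may assume $H\ne\{0\}$. For a unit vector $\eta\in H$, take the data
\[
b=\sigma=0,\qquad q=-C^\top\eta,\qquad r=-D^\top\eta .
\]
The linear part of the objective of Problem (O) vanishes on the feasible set, so $(x^*,u^*)=(0,0)$. Equation \eqref{phi} becomes
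\[
\dot\varphi=A_\Theta^\top\varphi-C_\Theta^\top\eta,\qquad\cR\theta=D^\top\eta-B^\top\varphi .
\]
Thus $\varphi(s)=-\int_0^s\Psi_s(t)^\top C_\Theta(s-t)^\top\eta\,dt$ is bounded, and so is $\cR\theta$. Estimate \eqref{TP} with $x=0$, $T=2s$ and $t=s$, together with (C4), shows that $\theta(s)$ decays exponentially. Hence, for some $\beta>0$,
\begin{equation}\label{thetasmall}
|\varphi(s)|\lesssim1,\qquad|\theta(s)|_{\cR(s)}\lesssim e^{-\beta s}.
\end{equation}
Since $\varphi$ and $\theta$ are linear in $\eta$, these bounds are uniform over unit vectors $\eta\in H$.

Fix a large $T$, put $p=|\Lambda(T)|\le|\Lambda(1)|$, and choose the unit vector $\eta$ so that $\Lambda(T)\eta=p\eta$. By the surjectivity in Proposition \ref{kkt}, there are $x_1,u_1$ such that, with $z_1=Cx_1+Du_1$,
\[
Ax_1+Bu_1=0,\qquad\pi z_1=p\eta,\qquad|x_1|+|u_1|\lesssim p .
\]
Note that $|\pi z_1|_{\Lambda(T)^{-1}}=p^{1/2}$. By \eqref{inj} and \eqref{dual}, $F$ is invertible. As $F^{-1}$ is a polynomial in $F$, \eqref{dual2} and \eqref{adapt} give
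\[
|\lan y,x_1\ran|=|\lan GF^{-1}y,z_1\ran|\lesssim p^{1/2}|y|_{\Lambda(T)},\qquad y\in H .
\]
So $|x_1|_{\Sigma(T)}+|z_1|_{\Sigma(T)}\lesssim p^{1/2}$ by \eqref{split}.

Put $v(s)=u_1-\Theta(s)x_1$. Then $A_\Theta x_1=-Bv$ and $Dv=z_1-C_\Theta x_1$. By \eqref{norm} and the monotonicity of $\Sigma$, we have $|v(s)|_{\cR(s)}\lesssim p^{1/2}$ for $1\le s\le T$. Also
\[
\frac d{ds}\lan\varphi,x_1\ran=-\lan\varphi,Bv\ran-\lan\eta,z_1-Dv\ran=\lan\cR\theta,v\ran-p .
\]
Integrating over $[T-\tau,T]\subseteq[1,T]$ and using \eqref{thetasmall}, we find
\[
\tau p\le K_1p+K_1\tau p^{1/2}e^{-\beta(T-\tau)},
\]
with $K_1$ independent of $T$ and $\tau$. The choice $\tau=2K_1$ gives $|\Lambda(T)|\lesssim e^{-2\beta T}$. Now (C2) follows from Theorem \ref{conv}, and (C3) from Lemma \ref{stab}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Let $L_1,\dots,L_k$ be a basis of the real unital algebra generated by $F$ and $G$. By \eqref{adapt}, $|L_j\eta|_\Lambda\lesssim|\eta|_\Lambda$. For every unit $\eta\in H$, the vectors $L_j\eta$ span a nonzero common invariant subspace, hence all of $H$. By compactness of the sphere, any unit vector is a combination of them with coefficients bounded independently of $\eta$. Therefore
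\[
\Lambda(s)\asymp p(s)I,\qquad|\Sigma(s)|\asymp p(s)^{-1},\qquad\text{where }p(s)=|\Lambda(s)| .
\]
By \eqref{twosided}, $\gamma(\eta)$ is the same for all $\eta\ne0$. It equals $\gamma$, because the semigroup $e^{s\cL_{F,G}}$ preserves order and so has norm $|\Gamma(s)|$. Thus (C2) and (C3) are the stated inequalities. It remains to derive (C4) when they hold.

In case (a), Lemma \ref{trace} applied to \eqref{dualric} gives $|\cC(s)y|_\Pi\lesssim|y|_\Pi$, that is, $|C_\Theta x|_\Sigma\lesssim|x|_\Sigma$. For unit $\eta\in H$ we get $|\lan\eta,C_\Theta x\ran|\lesssim|\eta|_\Pi|x|_\Sigma\lesssim|x|$. So $\pi D\Theta$ is bounded. The map $\pi D:\R^m\to H$ is bijective by (C1) and (a), which proves (C4).

In case (b), let $\Xi(s)=(I-\pi)\Delta(s)|_H$, so that $\Delta|_H=\Xi+\Lambda$. The matrices $\cA^\top$ and $\cC^\top$ leave $V$ invariant, and \eqref{Delta} gives
\[
\dot\Xi=\cA^\top\Xi+\Xi F+\cC^\top\Xi G+O(\eps|\Xi|+p).
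\]
Since $\eps\to0$ and $p(s)\asymp s^\nu e^{-\gamma s}$, variation of constants and Gronwall's inequality yield $|\Xi|\lesssim p$. For $|x|=1$ write $\Sigma x=v+\eta$ with $v\in V$ and $\eta\in H$. Then $|\eta|\lesssim1/p$, so $\Delta\eta$ and $\Delta G\eta$ are bounded. Hence $\Pi v=x-\Delta\eta$ is bounded, and so is $v$, because $|v|^2\lesssim\lan\Pi v,v\ran$. By \eqref{dualids} and Proposition \ref{structure},
\[
-R\Theta x=[B^\top+D^\top\cC(s)]v+D^\top N^{-1}(C\Delta\eta-\Delta G\eta),
\]
which is bounded.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Suppose that (ET) holds and $H\ne\{0\}$. By (C1), $H=\R\eta$ with $D^\top\eta=1$. By \eqref{dual}, $G=-\rho$ and $F=-a$, where $\rho=B^\top\eta$ and $(A-\rho C)^\top\eta=a\eta$. Here $\gamma=2a-\rho^2$, so (C2) and (C3) read $\rho^2/2<a<\rho^2$. The feedback of Proposition \ref{structure}(iv) keeps $Cx+Du$ in $\eta^\perp$, so on $\eta^\perp$ it must be $u=-\eta^\top Cx$. This proves necessity.

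Conversely, under the second alternative Lemma \ref{cert} gives $H=\R\eta$, and Corollary \ref{cor1}(a) gives (ET). The first alternative is covered by Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor3}]
Choose $m\times m$ matrices $A_1$ and $B_1$ close to $3I$ and $2I$ whose transposes have no nontrivial common invariant subspace. Consider first
\[
A=\begin{pmatrix}-I_{n-m}&0\\0&A_1\end{pmatrix},\qquad B=\begin{pmatrix}0\\B_1\end{pmatrix},\qquad C=0,\qquad D=\begin{pmatrix}0\\I_m\end{pmatrix}.
\]
For a nearby system we seek a dual pair on the range of $L=\binom{\Xi}{I_m}$, with $\Xi$ small. In the coordinates given by $L$, \eqref{dual} amounts to
\[
G=-(D^\top L)^{-1}B^\top L,\qquad(I_{n-m},-\Xi)(A^\top L+C^\top LG)=0 .
\]
At the initial system the second equation is $-\Xi(I+A_1^\top)=0$, and $I+A_1^\top$ is invertible. By the implicit function theorem, every nearby system has a small solution $\Xi$. (If $m=n$, simply take $L=I$.) The resulting $F,G$ are close to $-A_1^\top,-B_1^\top$. They still have no nontrivial common invariant subspace, since Grassmannians are compact. Their number $\gamma$ is close to $2$, and the eigenvalues of $F$ are close to $-3$.

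Let $\Theta_0=-(L^\top D)^{-1}L^\top C$. Then $L^\top(C+D\Theta_0)=0$ and $L^\top(A+B\Theta_0)=-F^\top L^\top$. So $\ker L^\top$ is invariant, and the restricted system is close to $[-I,0]$ and hence stable. By Lemma \ref{cert}, $H=\im L\ne\{0\}$. Thus the system is not stabilizable, and Corollary \ref{cor1}(a) gives (ET).
\end{proof}

\begin{remark}\label{unique}
Suppose only that Problem (O) is feasible, and that \eqref{TP} holds for the initial state $x=x^*$ with some point $(x^\sharp,u^\sharp)$ in place of $(x^*,u^*)$. Then the two points coincide. Indeed, let $v=\E\bar u_T-u^*$ and $z=C\xi+Dv$, so that $\xi,v,z$ are bounded uniformly in $T$. By \eqref{ric}, \eqref{psi} and \eqref{xi},
\[
\frac d{dt}\big[|\xi|_\Sigma^2+\lan\psi,\xi\ran\big]=-|\xi|_Q^2-|v|_R^2-|z|_\Sigma^2-\lan d,z\ran .
\]
The bracket is zero at $t=0$ and bounded at $t=T$. Moreover, $|z|^2_\Sigma+\lan d,z\ran\ge-\frac14\eps(T-t)|\zeta^*|^2$ for $t\le T-1$, and the same expression is bounded on $[T-1,T]$. Hence $\int_0^T(|\xi|^2+|v|^2)dt=o(T)$, which forces $(x^\sharp,u^\sharp)=(x^*,u^*)$.
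\end{remark}

\section{Concluding Remarks}\label{S6}

For constant coefficients, one Brownian motion and positive definite weights, we have replaced the stabilizability hypothesis of \cite{SWY} by conditions that are necessary and sufficient for the property in Definition \ref{ET}. In the static problem the diffusion is penalized along the stabilizable subspace and must vanish in the orthogonal directions. The new cases require control in the diffusion: if $D=0$, condition (C1) is stabilizability itself.

The result has three limits. First, (C4) refers to the differential Riccati equation, and we have reduced it to algebraic conditions only in the cases of Corollaries \ref{cor1} and \ref{cor2}. Second, when (C2) fails we have excluded exponential convergence for some data, but have not determined the slower rates that may remain. Third, the means can converge even when Problem (O) is infeasible, as in the scalar system with $A=-1$, $C=2$, $B=D=0$ and $\sigma\ne-2b$. Convergence to such points lies outside Definition \ref{ET} and is not classified here.

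\end{document}
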